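# A Sharp Sparsity Threshold at Channel Capacity for One-Lag Nonlinear Granger Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for high-dimensional linear Granger causality allow the response to have roughly $\sqrt T/\log d$ causes, where $T$ is the sample size and $d$ is the number of series. We ask how much of this allowance survives when the autoregressive functions are arbitrary. We assume sub-Gaussian observations and independent Gaussian innovations of variance at least one. We also assume that the causes have mean square at most $K>1$, up to sub-Gaussian fluctuations. We assume no smoothness, mixing or stationarity.

With one lag and $d$ polynomial in $T$, uniformly valid confidence intervals for average causal effects have a sharp sparsity threshold at $2\log T/\log K$. This is $\log T$ divided by the capacity of a Gaussian channel. Above the threshold, their worst-case length does not shrink. Below it, an exponential-time procedure gives simultaneous intervals of polynomially small length. At a constant multiple of the threshold, no valid test of non-causality has nontrivial asymptotic power against a particular linear Gaussian model. With two lags, this already happens at sparsity one.

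## 1 Introduction

Researchers who record many time series often want to know which of them drive a response of interest. Granger (1969) made the question precise: a series is a cause if its past helps to predict the response, given the past of all the other series. When there are more series than observations, the usual remedy is to assume that only $s$ lagged variables matter.

Chaudhry, Xu and Gu (2017), henceforth CXG, proposed confidence intervals, tests and a false discovery rate (FDR) procedure for this problem. Their model is a linear autoregression with $p$ lags and Gaussian noise, and $s$ may be of order $\sqrt T/\log(pd)$. They ask for sparsity only in the equation of the response. Their design assumptions concern one row of the lagged design at a time, and include no mixing rate. They close by proposing an extension to nonlinear causality.

We study how far that extension can go in such a framework. One might expect nothing to be possible without smoothness, since conditional independence is not testable in general (Shah & Peters, 2020). An autoregression, however, generates its own regressors, and each carries fresh noise. With one lag, a confounding signal can reach the response only through $s$ noisy coordinates. These act as $s$ uses of a Gaussian channel. With unit noise and output power $K$, they can convey about $K^{s/2}$ distinct messages. We show that inference breaks down when this number passes the sample size, that is, at

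$$s^*=\frac{\log T}{\frac12\log K}. \tag{1.1}$$

Our first contribution is a lower bound. If $s\ge(1+\delta)s^*$, no procedure can tell an average effect of size at most $0.01$ from one of at least $0.42$. The examples are stationary and 2-dependent, have known noise variances, and satisfy the design assumptions of CXG.

Our second contribution shows that the constant in (1.1) is exact. If $s\le(1-\delta)s^*$ and $d$ is polynomial in $T$, all $d$ average effects can be estimated at a polynomial rate. The regression function may be discontinuous, the set of causes is unknown, and the other equations may be dense.

We also bound what tests and FDR procedures can achieve. For the exact null of non-causality, we locate the one-lag threshold only within a factor of six.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 gives the estimator, and Section 5 states the theory. Section 6 builds the hard examples, and Section 7 concludes. All proofs are in the appendices.

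## 2 Related Work

For linear regression with independent rows and unknown covariance, the square-root sparsity condition is necessary for intervals of parametric length (Cai & Guo, 2017). Deshpande et al. (2019) construct intervals for linear time series under such a condition. These results depend on linearity.

Without a model, Shah & Peters (2020) proved that a valid conditional independence test has no power. Bodik & Pasche (2024) gave a time series version for an unrestricted null. The two-lag part of Theorem 5.7 adapts this idea of hiding information in the fine digits of a covariate. Our positive result shows that the obstruction disappears in one-lag Gaussian autoregressions with few enough causes.

Recent nonlinear tests for time series are built on regression estimates, whose accuracy requires further conditions (Wieck-Sosa et al., 2025; Shi & Shah, 2026). Likewise, inference on average derivatives (Stoker, 1986; Klyne & Shah, 2023) relies on a model or on convergence rates for nuisance estimators. Those methods achieve more than ours when their conditions hold. We need no consistent estimate of the regression function.

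Two papers are closest to our lower bound. Goldfeld et al. (2020) placed a discrete distribution on a capacity-achieving codebook to show that estimating a Gaussian-smoothed entropy needs exponentially many samples in the dimension. Zeng et al. (2024) showed that estimating a treatment effect with a discrete confounder needs about as many samples as categories. Their proof uses moment matching, as in Wu & Yang (2016). We borrow both ideas. We realize the resulting experiment inside a fully observed autoregression, and we prove an upper bound with the same exponent for dependent data and unknown causes.

That upper bound uses soft covering (Wyner, 1975; Han & Verdú, 1993). It also stops a nested least squares fit at a level where added complexity barely helps, a device used for multicalibration by Błasiok et al. (2024). To our knowledge, the threshold (1.1) is new.

**Notation.** We write $|v|$ for the Euclidean norm and $v_A$ for a subvector. The standard Gaussian density in any dimension is $\varphi$, and TV is total variation distance. For a scalar $W$, let $\|W\|_{\psi_2}=\inf\{c>0:\mathbb E e^{W^2/c^2}\le2\}$. For a vector, take the supremum over unit projections. Logarithms are natural, and limits are as $T\to\infty$. The constant $C$ may change from line to line and depends only on the fixed parameters of the statement being proved.

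## 3 Nonlinear Granger Causality and its Estimand

We observe $X_1,\dots,X_{T+1}\in\mathbb R^d$. With $\widetilde X_t=(X_t,\dots,X_{t-p+1})$, the model is

$$X_{t+1,j}=f_j(\widetilde X_t)+\sigma_j\xi_{t+1,j},\qquad 0\le t\le T,\quad 1\le j\le d. \tag{3.1}$$

The functions $f_j$ are measurable. The $\xi_{t,j}$ are independent $N(0,1)$ variables, independent of $\widetilde X_0$.

Series 1 is the response, and we write $Y_t=X_{t+1,1}$ and $f=f_1$. Series $i$ is not a Granger cause of the response if $f$ does not depend on its lags.

For $p=1$, the *average effect* of series $i$ is

$$\theta_i=\frac1{T\sigma_i}\sum_{t=1}^T\mathbb E\big[\xi_{t,i}f(X_t)\mid X_{t-1}\big]. \tag{3.2}$$

For Lipschitz $f$, Gaussian integration by parts shows that $\theta_i$ is the time average of $\mathbb E[\partial_if(X_t)\mid X_{t-1}]$. Definition (3.2) also makes sense without derivatives.

If $f(x)=bx_i+g(x_{-i})$, then $\theta_i=b$. Thus $\theta_i$ extends the coefficient studied by CXG, and it vanishes for every non-cause. It is averaged along the observed path because we do not assume ergodicity.

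## 4 Inference below Capacity

Throughout this section $p=1$.

### 4.1 Confidence Intervals

Let $L=\log T$, let clip denote truncation to $[-L,L]$, and let $\Gamma=T^{-1}\mathbb Z\cap[-L,L]$. Fix integers $N,D$ and a step size $\beta\in(0,1]$.

We build finite dictionaries $\mathcal F_0\subset\dots\subset\mathcal F_D$. Each entry is a function $g$ together with a set $B$ of at most $s$ coordinates, outside which $g$ does not vary. The only entry of $\mathcal F_0$ is $g=0$, with $B=\emptyset$.

To extend an entry $(g,B)$, choose:

- a set $A$ with $1\le|A|\le s$, an index $i\in A$, and a step $b\in\{-\beta,\beta\}$;
- points $\mu^{(1)},\dots,\mu^{(N)}\in\Gamma^d$ that vanish outside $A\cup B$.

The new entry is $(g^+,A)$, where

$$g^+(x)=\operatorname{clip}\Big(bx_i+\sum_{l=1}^Nw_l(x_A)\big\{\mathbb E\,g(x_A,\mu^{(l)}_{A^c}+\varepsilon_{A^c})-b\mu^{(l)}_i\big\}\Big). \tag{4.1}$$

Here $\varepsilon\sim N(0,I_d)$, and the weights $w_l(z)\propto\varphi(z-\mu^{(l)}_A)$ sum to one. Before clipping, (4.1) is the conditional mean of $g(X)+b\varepsilon_i$ given $X_A$, when $X=\mu+\varepsilon$ and $\mu$ is uniform on the chosen points. The dictionary $\mathcal F_{j+1}$ consists of $\mathcal F_j$ and all extensions of its entries.

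Define

$$R(g)=\frac1T\sum_{t=1}^T\{g(X_t)^2-2Y_tg(X_t)\},\qquad R_j=\min_{g\in\mathcal F_j}R(g).$$

Let $\hat\jmath$ minimize $R_j-R_{j+1}$ over $0\le j<D$, and let $\hat g$ minimize $R$ over $\mathcal F_{\hat\jmath}$. The estimator is

$$\hat\theta_i=\frac1T\sum_{t=1}^T\partial_i\hat g(X_t). \tag{4.2}$$

Every dictionary function is Lipschitz, so these derivatives exist almost surely. The intervals are $\hat\theta_i\pm T^{-\gamma}$, with $\gamma$ given in Theorem 5.5.

### 4.2 Tests and False Discoveries

We declare series $i$ a cause when $|\hat\theta_i|>T^{-\gamma}$. The intervals hold simultaneously, so no further correction for multiplicity is needed.

## 5 Main Theory

Fix constants $K>1$ and $\kappa\ge1$. We impose the following for $1\le t\le T+1$.

**Assumption 5.1.** The noise levels satisfy $1\le\sigma_j\le\kappa$.

**Assumption 5.2.** We have $\|\widetilde X_t\|_{\psi_2}\le\kappa$ and $\mathbb E\widetilde X_t\widetilde X_t^\top\succeq\kappa^{-2}I$.

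**Assumption 5.3.** The function $f$ depends only on a set $S$ of coordinates, where $1\le|S|\le s$ and

$$\big\|\big(|\widetilde X_{t,S}|-\sqrt{K|S|}\big)_+\big\|_{\psi_2}\le\kappa.$$

Let $\mathcal M_p(s)$ be the class of models (3.1) that satisfy these assumptions.

Assumption 5.1 sets the unit of measurement through a known noise floor. Assumption 5.2 gives the bounded eigenvalues and sub-Gaussian rows required by CXG.

Assumption 5.3 names the constant that enters the threshold. Its inequality holds whenever $\mathbb Ee^{\langle v,\widetilde X_t\rangle}\le e^{K|v|^2/2}$ for all $v$ and $\kappa^2\ge4K$. Indeed, the norm then exceeds $\sqrt{K|S|}+\sqrt{2Kx}$ with probability at most $e^{-x}$ (Hsu et al., 2012). This covers centered Gaussian designs with covariance at most $KI$.

We begin with the lower bound. Below, $\kappa_0(K)$ is a constant depending only on $K$.

**Theorem 5.4.** Let $\kappa\ge\kappa_0(K)$ and fix $\delta>0$. Suppose $s\ge(1+\delta)s^*$ and $d>s$. There are two priors on stationary, 2-dependent members of $\mathcal M_1(s)$, with all $\sigma_j=1$, such that:

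1. The two marginal laws of the data have TV distance tending to zero.
2. With probability tending to one, $|\theta_2|\le0.01$ under the first prior and $\theta_2\ge0.42$ under the second.

Consequently, every interval $I$ that covers $\theta_2$ with probability at least $1-\alpha$ throughout $\mathcal M_1(s)$ satisfies

$$\sup_{P\in\mathcal M_1(s)}P\big(\operatorname{length}(I)\ge0.4\big)\ge1-2\alpha-o(1).$$

The same statements hold for the population effect $\mathbb E_P\theta_2$.

The next theorem shows that the constant in $s^*$ cannot be lowered.

**Theorem 5.5.** Fix $\delta\in(0,1)$ and $r>0$. Suppose $s\le(1-\delta)s^*$ and $d\le T^r$. There is $\eta=\eta(K,\kappa,\delta)>0$ such that, with

$$N=\lceil T^{1-\delta/2}\rceil,\qquad D=\lceil T^{\delta/8}\rceil,\qquad\beta=T^{-\eta/4},\qquad\gamma=\eta/5,$$

the estimator (4.2) satisfies, for all large $T$,

$$\sup_{P\in\mathcal M_1(s)}P\Big(\max_{i\le d}|\hat\theta_i-\theta_i|>T^{-\gamma}\Big)\le T^{-\gamma}.$$

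Since non-causes have $\theta_i=0$, a guarantee for multiple testing follows at once.

**Corollary 5.6.** Under the conditions of Theorem 5.5, the rule in Section 4.2 has familywise error rate and FDR at most $T^{-\gamma}$. With probability at least $1-T^{-\gamma}$, it finds every series with $|\theta_i|>2T^{-\gamma}$.

In Theorem 5.4, the smaller effect need not be exactly zero. We now turn to the exact null. Take $1\le k\le\log T$ and $b\in\mathbb R^k$ with nonzero entries and $|b|\le1$. Let $Q$ be the linear Gaussian model in which series $2,\dots,d$ are independent $N(0,K)$ white noises and

$$Y_t=\sum_{i=1}^kb_iX_{t,i+1}+\sigma\xi_{t+1,1},\qquad\sigma^2=1+\frac{K|b|^2}{K-1}. \tag{5.1}$$

**Theorem 5.7.** Let $\kappa\ge\kappa_0(K)$ and fix $\delta>0$. Suppose that either

- (a) $p=1$, $\ s\ge(6+\delta)\log T/\log\frac{K+1}2$ and $d\ge s+k+2$; or
- (b) $p=2$, $\ s\ge1$ and $d\ge k+2$.

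There is a prior on $\mathcal M_p(s)$ under which none of series $2,\dots,k+1$ is a Granger cause, while the marginal law of the data is within $o(1)$ of $Q$ in TV.

**Corollary 5.8.** Under the conditions of Theorem 5.7, every test of non-causality of series 2 that has level $\alpha$ over $\mathcal M_p(s)$ has power at most $\alpha+o(1)$ at $Q$. If also $s\ge k$, every procedure with FDR at most $\alpha$ over $\mathcal M_p(s)$ makes no discovery under $Q$ with probability at least $1-2\alpha-o(1)$.

Because $(K+1)/2\ge\sqrt K$, the sparsity required in (a) is at most $(6+\delta)s^*$. Strong signals do not remove the obstruction. With $k\to\infty$, $b_i=k^{-1/2}$ and polynomial $d$, the model $Q$ meets the signal condition in Assumption 5.8 of CXG.

## 6 The Hard Examples

Both examples use an observed white noise $U_t$ as a source of randomness. Divide the line into $M$ intervals of equal probability under the law of $U_t$, and let $J(u)$ be the index of the interval containing $u$. A prior attaches a random table entry to each interval. Once the table is drawn, all autoregressive functions are deterministic.

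The classes $\mathcal M_p(s)$ increase with $s$, so we may assume $\delta\le1$.

### 6.1 Hiding an Effect

We need two distributions with the same low moments but different geometry.

**Lemma 6.1.** For every integer $n_0\ge2$, there are finitely supported laws $\nu_0,\nu_1$ for $(\lambda_+,\lambda_-)\in[0,\infty)^2$ that have the same moments up to degree $n_0$ and satisfy $\bar\lambda:=\mathbb E(\lambda_++\lambda_-)>0$. After reweighting by $(\lambda_++\lambda_-)/\bar\lambda$, the law $\nu_0$ gives mass at least $0.999$ to the axes, and $\nu_1$ gives mass at least $0.999$ to the diagonal.

Fix $n_0>2/\delta$, and set

$$m=\lfloor(1+\delta)s^*\rfloor-2,\qquad n=\lceil T^{1+\delta/2}\rceil,\qquad M=T^3.$$

For $\nu=\nu_0$ or $\nu=\nu_1$, draw a model as follows.

1. Draw independent pairs $(\lambda_{\ell,+},\lambda_{\ell,-})\sim\nu$ for $\ell\le n$. Let $\pi(\ell,a)\propto\lambda_{\ell,a}$ be the resulting law on labels $\ell$ and signs $a=\pm1$. If all weights vanish, take $\pi$ uniform.
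2. Independently draw codewords $c_1,\dots,c_n$ from $N(0,(K-1)I_m)$.
3. Given $\pi$, independently draw table entries $(\ell_J,a_J)\sim\pi$ and $\omega_J\sim\mathrm{Unif}[-1,1]$ for $J\le M$.

Given $\pi$ and the codewords, consider the auxiliary experiment

$$(\ell,a)\sim\pi,\qquad V=a+\xi,\qquad Z=c_\ell+\xi', \tag{6.1}$$

where $\xi,\xi'$ are independent standard Gaussian noises. Put $q(v,z)=\mathbb E[a\mid V=v,Z=z]$.

Let series 2 be $V_t$, series 3 be $U_t$, and the next $m$ series be $Z_t$. The series $U_t$ and all unused series are $N(0,1)$ white noises. The remaining equations are

$$\begin{aligned}V_t&=a_{J(U_{t-1})}+\xi_{t,2},\\ Z_t&=c_{\ell_{J(U_{t-1})}}+\xi'_t,\\ Y_t&=\operatorname{sign}\big(q(V_t,Z_t)-\omega_{J(U_t)}\big)+\xi_{t+1,1}.\end{aligned} \tag{6.2}$$

The response depends on $m+2\le s$ coordinates. The stationary solution $X_t$ is a function of the innovations at times $t,t-1,t-2$, so it is 2-dependent.

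The vector $Z_t$ nearly reveals the label. Under $\nu_0$, the label usually determines the sign, so the response almost ignores $V_t$. Under $\nu_1$, the label usually says nothing about the sign, so the response relies on $V_t$.

### 6.2 Imitating a Linear Model

Set $M=\lceil T^{2+\delta/4}\rceil$ and $m=\lfloor(6+\delta)\log T/\log\frac{K+1}2\rfloor$. Draw independent table entries $(a_J,c_J)\sim N(0,(K-1)I_{k+m})$.

Let $V_t$ collect series $2,\dots,k+1$, let $U_t$ be series $k+2$, and let $Z_t$ collect the next $m$ series. The series $U_t$ and all unused series are now $N(0,K)$ white noises. In case (a), put

$$V_t=a_{J(U_{t-1})}+\xi''_t,\qquad Z_t=c_{J(U_{t-1})}+\xi'_t,\qquad Y_t=\tfrac K{K-1}\,b^\top a_{\hat J(Z_t)}+\xi_{t+1,1}. \tag{6.3}$$

The noises are standard Gaussian, and $\hat J(z)$ indexes the codeword nearest to $z$.

In case (b), omit $Z_t$ and replace $\hat J(Z_t)$ by $J(U_{t-1})$. The response then depends on one variable, the second lag of $U$.

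## 7 Conclusion

Under Assumptions 5.1–5.3, with one lag and polynomially many series, shrinking confidence intervals for average Granger effects have a sharp sparsity threshold at $2\log T/\log K$. A nonlinear extension of the CXG intervals that keeps polynomial sparsity must therefore restrict the model further.

Several questions remain open. We have not found the optimal rate below the threshold, an efficient algorithm, or the exact constant for testing non-causality. Our hard examples are discontinuous, so they do not settle the problem for smooth or additive classes.

## A Auxiliary Lemmas

**Proof of Lemma 6.1.** The signed measure

$$\Delta=\delta_{(1/2,1/2)}-\tfrac12\delta_{(1,0)}-\tfrac12\delta_{(0,1)}$$

annihilates affine functions. Let $H_u$, for $u\in\{0,\dots,n_0\}^2$, be the tensor-product Lagrange polynomials of that grid. For $R\ge1$, define

$$\rho=\sum_u\Big(\int H_u(x/R)\,d\Delta(x)\Big)\delta_{Ru}.$$

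Every polynomial $F$ of degree at most $n_0$ equals $\sum_uF(Ru)H_u(\cdot/R)$. Hence $\int F\,d\rho=\int F\,d\Delta$.

The constant and linear terms of $H_u$ contribute nothing, so each coefficient of $\rho$ is $O(R^{-2})$. Therefore $\int(\lambda_++\lambda_-)\,d|\rho|=O(R^{-1})$.

The positive measures

$$\tfrac12\delta_{(1,0)}+\tfrac12\delta_{(0,1)}+\rho^+\qquad\text{and}\qquad\delta_{(1/2,1/2)}+\rho^-$$

have equal moments up to degree $n_0$, including equal mass. Normalize them to obtain $\nu_0$ and $\nu_1$. Before normalization, the explicit atoms contribute 1 to each integral of $\lambda_++\lambda_-$. Taking $R$ large finishes the proof. ∎

The next lemma verifies the design assumptions for random codebooks.

**Lemma A.1.** Let $c_1,\dots,c_n$ be independent $N(0,(K-1)I_m)$ vectors, with $m\le A\log T$ for a constant $A$. Let $w$ be an independent random probability vector such that $\sum_\ell w_\ell^2\le T^{-1/2}$ with probability tending to one. Given $(c,w)$, let $W=c_\ell+\xi$, where $\ell\sim w$ and $\xi\sim N(0,I_m)$ are independent.

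There is $\kappa_1=\kappa_1(K,A)$ such that, with probability tending to one, the conditional law of $W$ satisfies

$$\|W\|_{\psi_2}\le\kappa_1,\qquad\big\|(|W|-\sqrt{Km})_+\big\|_{\psi_2}\le\kappa_1.$$

**Proof.** Condition on a $w$ that satisfies the stated bound, and let $G\sim N(0,KI_m)$. For any function $h$ with values in a Euclidean space, independence of the codewords gives

$$\mathbb E\,\big|\mathbb E[h(W)\mid c]-\mathbb Eh(G)\big|\le T^{-1/4}\big(\mathbb E|h(G)|^2\big)^{1/2}. \tag{A.1}$$

First take $h(x)=\exp\{(|x|-\sqrt{Km})_+^2/\kappa_1^2\}$, with $\kappa_1^2>8K$. Gaussian concentration gives $P(|G|>\sqrt{Km}+u)\le e^{-u^2/(2K)}$. Thus $\mathbb Eh(G)\le4/3$ and $\mathbb Eh(G)^2\le2$. Markov's inequality and (A.1) prove the second claim.

For the first claim, expand the exponential and apply (A.1) to each tensor $x^{\otimes2j}$. This gives

$$\mathbb E\sup_{|v|=1}\Big|\mathbb E\big[e^{\langle v,W\rangle^2/\kappa_1^2}\mid c\big]-\mathbb Ee^{\langle v,G\rangle^2/\kappa_1^2}\Big|\le T^{-1/4}\sum_{j\ge1}\frac{(\mathbb E|G|^{4j})^{1/2}}{\kappa_1^{2j}j!}.$$

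Since $y^j/j!\le2^{-j}e^{2y}$ for $y\ge0$, the sum is at most $(1-8K/\kappa_1^2)^{-m/4}$. This is at most $T^{1/8}$ when $\kappa_1$ is large. Finally, $\mathbb Ee^{\langle v,G\rangle^2/\kappa_1^2}\le4/3$, and Markov's inequality applies again. ∎

## B Proof of Theorem 5.4

We use the priors of Section 6.1.

**Step 1: the labels and signs do not distinguish the priors.** Given the weights, draw independent Poisson counts with means $h\lambda_{\ell,a}$, where

$$h=\frac{2T}{n\bar\lambda}=O(T^{-\delta/2}).$$

For one label, the marginal probability of the count pair $(i,j)$ is

$$\int e^{-h(\lambda_++\lambda_-)}\frac{(h\lambda_+)^i(h\lambda_-)^j}{i!\,j!}\,d\nu.$$

Expand the exponential. Terms of total degree at most $n_0$ agree for $\nu_0$ and $\nu_1$. Summed over $(i,j)$, the terms of degree $l$ have absolute value at most $(2hB)^l/l!$, where $B$ bounds $\lambda_++\lambda_-$ on both supports.

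The TV distance for one label is therefore $O(h^{n_0+1})$. The labels are independent, so the distance for all counts is

$$O(nh^{n_0+1})=O(T^{1-n_0\delta/2})=o(1).$$

By the law of large numbers, the total count is at least $T+2$ with probability tending to one. Given the weights and the total, the counted items in random order are independent draws from $\pi$. Keeping the first $T+2$ items shows that the two marginal laws of $T+2$ draws from $\pi$ have TV distance $o(1)$.

**Step 2: the time series does not distinguish them.** With probability $1-O(T^2/M)=1-o(1)$, the indices $J(U_{-1}),\dots,J(U_{T+1})$ are distinct. Condition on such a path of $U$, on $\pi$ and on the codewords, and average over the table. The triples

$$\big(V_t,\ Z_t,\ \operatorname{sign}(q(V_t,Z_t)-\omega_{J(U_t)})\big),\qquad0\le t\le T+1,$$

are then independent. Each has the law of $(V,Z,a)$ in (6.1), because its last entry is a sign with conditional mean $q(V_t,Z_t)$.

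Up to TV error $o(1)$, the data can thus be generated from $T+2$ draws from $\pi$, using independent codewords and Gaussian noises. This mechanism is the same for both priors. Step 1 now proves claim 1.

**Step 3: the effects differ.** In (3.2), averaging over $U_t$ replaces the sign in (6.2) by

$$M^{-1}\sum_J\operatorname{sign}(q(V_t,Z_t)-\omega_J).$$

By the Glivenko–Cantelli theorem, this equals $q(V_t,Z_t)+o_P(1)$, uniformly in its arguments. Hence

$$\theta_2=\frac1T\sum_{t=1}^T\tau\big(\ell_{J(U_{t-1})},a_{J(U_{t-1})}\big)+o_P(1),\qquad\tau(\ell,a)=\mathbb E_{\xi,\xi'}\big[\xi\,q(a+\xi,c_\ell+\xi')\big].$$

We have $|\tau|\le1$, and distinct table entries are independent given $\pi$. Chebyshev's inequality gives

$$\theta_2=\mathbb E[\xi q(V,Z)\mid\pi,c]+o_P(1). \tag{B.1}$$

We now use Shannon's random coding theorem (Cover & Thomas, 2006, Section 9.1). Suppose $n$ codewords are independent $N(0,(K-1)I_m)$ vectors, $m\to\infty$, and $\limsup m^{-1}\log n<\frac12\log K$. Then nearest-codeword decoding in standard Gaussian noise has error probability tending to zero, on average over the codebook. By symmetry, this average is the same for every label.

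The theorem applies here because

$$\frac{\log n}m\to\frac{1+\delta/2}{1+\delta}\cdot\frac12\log K.$$

Let $\hat\ell(Z)$ be the decoded label, and put $q_\ell(v)=\mathbb E[a\mid V=v,\ell]$. Given $(\pi,c)$ and $\ell$, the vector $Z$ is independent of $(a,V)$. Thus $q(V,Z)$ is the conditional mean of $q_\ell(V)$ given $(V,Z)$, and

$$\mathbb E\{q(V,Z)-q_\ell(V)\}^2\le\mathbb E\{q_{\hat\ell(Z)}(V)-q_\ell(V)\}^2\le4P(\hat\ell\ne\ell)\to0.$$

For labels of zero mass we take $q_\ell=0$. Equation (B.1) becomes

$$\theta_2=\sum_\ell\pi(\ell)e_\ell+o_P(1),\qquad e_\ell=\mathbb E[\xi q_\ell(V)\mid\ell,\pi]\in[-1,1]. \tag{B.2}$$

If the weights of label $\ell$ lie on an axis, then $q_\ell$ is constant and $e_\ell=0$. If they are equal and positive, then $q_\ell=\tanh$, and $V$ has conditional density $e^{-1/2}\varphi(v)\cosh v$. Integration by parts and $\cosh v\le e^{v^2/2}$ give

$$e_\ell=\mathbb E\operatorname{sech}^2(V)=e^{-1/2}\,\mathbb E\operatorname{sech}(\xi)\ge(2e)^{-1/2}>0.428.$$

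By Lemma 6.1 and the law of large numbers, the exceptional labels have $\pi$-mass at most $0.001+o_P(1)$. This proves claim 2.

The remainder in (B.2) is bounded, so it also tends to zero in $L^1$. Conditioning on the model shows that (B.2) holds for $\mathbb E_P\theta_2$ as well.

**Step 4: the models belong to the class.** Let $w_\ell$ be the fraction of table entries with label $\ell$. These weights are independent of the codewords, and

$$\mathbb E\Big[\sum_\ell w_\ell^2\,\Big|\,\pi\Big]\le\sum_\ell\pi(\ell)^2+M^{-1}=O_P(n^{-1}).$$

Lemma A.1 therefore applies to $Z_t$, with $A=4/\log K$. The response and $V_t$ are signs plus Gaussian noise, and the remaining coordinates form a standard Gaussian vector.

The triangle inequality bounds $\|X_t\|_{\psi_2}$ by a constant depending only on $K$. It also gives Assumption 5.3, since $|X_{t,S}|\le|Z_t|+|V_t|+|U_t|$. The innovations ensure that $\mathbb EX_tX_t^\top\succeq I$.

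Each prior thus gives probability $1-o(1)$ to $\mathcal M_1(s)$. Conditioning on this event preserves claims 1 and 2.

**Step 5: confidence intervals.** Under the first prior, $I$ meets $[-0.01,0.01]$ with probability at least $1-\alpha-o(1)$. Under the second, it meets $[0.42,\infty)$ with at least that probability. By claim 1, both events occur under the first prior with probability at least $1-2\alpha-o(1)$. ∎

## C Proof of Theorem 5.5

All bounds below are uniform over $\mathcal M_1(s)$.

### C.1 A Gaussian mixture along the path

On an enlarged probability space, write $\sigma_i\xi_{t,i}=\varepsilon_{t,i}+\zeta_{t,i}$. The summands are independent centered Gaussians with variances $1$ and $\sigma_i^2-1$. Put $\mu_t=X_t-\varepsilon_t$.

Let $\mathcal H_t$ be generated by $X_0$ and all noises up to time $t$, and let $\mathcal G_t=\sigma(\mathcal H_{t-1},\zeta_t)$. Then $\mu_t$ is $\mathcal G_t$-measurable, and $\varepsilon_t$ is independent of $\mathcal G_t$.

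Given the path, define a law $\bar P$ as follows. Draw $\mu$ uniformly from $\mu_1,\dots,\mu_T$, draw a fresh $\varepsilon\sim N(0,I_d)$, and set $X=\mu+\varepsilon$. We write $\bar{\mathbb E}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for expectation, inner product and $L^2$ norm under $\bar P$. Let $\Pi$ denote conditional expectation given $X_S$ under this law.

For each fixed integrable function $h$,

$$\bar{\mathbb E}h(\varepsilon,X)=\frac1T\sum_{t=1}^T\mathbb E[h(\varepsilon_t,X_t)\mid\mathcal G_t]. \tag{C.1}$$

Sample averages therefore differ from $\bar P$-expectations by martingale averages. This is why no mixing is needed.

Put $\bar f=\operatorname{clip}(f)$. The variables $\mu_{t,i}$ and $f(X_t)=X_{t+1,1}-\sigma_1\xi_{t+1,1}$ have bounded sub-Gaussian norms. Since $d\le T^r$, a union bound and Markov's inequality applied to (C.1) show that, with probability $1-O(T^{-1})$,

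$$\max_{t,i}|\mu_{t,i}|\le L,\qquad\max_t|f(X_t)|\le L,\qquad\|f-\bar f\|\le T^{-1/2}. \tag{C.2}$$

Next let $u_t=\mathbb E[\varepsilon_tf(X_t)\mid\mathcal G_t]$. Bessel's inequality gives $\mathbb E|u_t|^2\le\mathbb Ef(X_t)^2\le C$. Since $\mathbb E[\varepsilon_{t,i}\mid\xi_t]=\xi_{t,i}/\sigma_i$, we have

$$\bar{\mathbb E}[\varepsilon f(X)]-\theta=\frac1T\sum_t\big(u_t-\mathbb E[u_t\mid\mathcal H_{t-1}]\big).$$

The right side has mean squared norm at most $C/T$. With (C.2), this shows that, with probability $1-O(T^{-1/2})$,

$$\max_i|\langle\varepsilon_i,\bar f\rangle-\theta_i|\le2T^{-1/4}. \tag{C.3}$$

### C.2 Uniform bounds on the dictionary

Each entry has at most $2s(d+1)^s|\Gamma|^{2sN}$ extensions. Since $s\le CL$,

$$\log|\mathcal F_D|\le CDNL^2\le CL^2T^{1-3\delta/8}.$$

In (4.1), the terms in braces are bounded by $2L$. For $a\in A$,

$$\partial_aw_l=w_l\Big(\mu_a^{(l)}-\sum_{l'}w_{l'}\mu_a^{(l')}\Big),\qquad\text{so}\qquad\sum_l|\partial_aw_l|\le2L.$$

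An extension therefore raises the coordinatewise Lipschitz constant by at most $1+4L^2$. All entries of $\mathcal F_D$ have partial derivatives bounded by $CDL^2$.

Apply the Azuma–Hoeffding inequality, through (C.1), to $g^2-2g\bar f$ and to $\partial_ig$. Apply its conditionally Gaussian version to $\sum_tg(X_t)\sigma_1\xi_{t+1,1}$. Integration by parts gives $\bar{\mathbb E}\partial_ig=\langle\varepsilon_i,g\rangle$. A union bound and (C.2) now show that, with probability $1-O(T^{-1})$, all $g\in\mathcal F_D$ and $i\le d$ satisfy

$$\big|R(g)-\|g-\bar f\|^2+\|\bar f\|^2\big|\le CL^3T^{-3\delta/16}, \tag{C.4}$$

$$\Big|\frac1T\sum_t\partial_ig(X_t)-\langle\varepsilon_i,g\rangle\Big|\le CL^3T^{-\delta/16}. \tag{C.5}$$

### C.3 Soft covering below capacity

Let $\varphi_K$ be the $N(0,KI_{|S|})$ density. Then

$$\log\frac{\varphi(\varepsilon_{t,S})}{\varphi_K(X_{t,S})}=\frac{|S|}2\log K+\frac{|S|-|\varepsilon_{t,S}|^2}2+\frac{|X_{t,S}|^2-K|S|}{2K}.$$

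Set $x=\eta L$, with $\eta\le1$. The chi-squared lower tail bound and Assumption 5.3 show that, outside an event of probability $3e^{-x}$,

$$|\varepsilon_{t,S}|^2\ge|S|-2\sqrt{|S|x},\qquad|X_{t,S}|\le\sqrt{K|S|}+\kappa\sqrt x.$$

The log ratio is then at most $(1-\delta+C_0\sqrt\eta)L$, where $C_0$ depends only on $K$ and $\kappa$. Choose $\eta\le\delta/4$ so that $C_0\sqrt\eta\le\delta/4$. By (C.1) and Markov's inequality, with probability at least $1-3T^{-\eta/2}$,

$$\bar P\big(\varphi(\varepsilon_S)>T^{1-3\delta/4}\varphi_K(X_S)\big)\le T^{-\eta/2}=\beta^2. \tag{C.6}$$

**Lemma C.1.** Suppose (C.2) and (C.6) hold. For every entry $(g,B)$, every $i\in S$ and each $b=\pm\beta$, some extension $g^+$ satisfies

$$\bar{\mathbb E}\big|g^+-\operatorname{clip}\big(\Pi(g+b\varepsilon_i)\big)\big|\le CL\beta^2.$$

**Proof.** Put $h(\mu,z)=\mathbb E_\varepsilon g(z,\mu_{S^c}+\varepsilon_{S^c})-b\mu_i$, so that $|h|\le2L$. Define

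$$v(z)=\bar{\mathbb E}\varphi(z-\mu_S),\qquad u(z)=\bar{\mathbb E}\big[\varphi(z-\mu_S)h(\mu,z)\big].$$

Then $v$ is the density of $X_S$, and $\Pi(g+b\varepsilon_i)=bX_i+u(X_S)/v(X_S)$.

Draw $N$ independent copies of $\mu$, and let $u_N,v_N$ be the corresponding sample averages. Split each summand according to whether $\varphi(z-\mu_S)$ exceeds $T^{1-3\delta/4}\varphi_K(z)$.

By (C.6), the large parts contribute at most $4L\beta^2$ to $\mathbb E\int|u_N-u|$. The average of the other parts has variance at most

$$4L^2T^{1-3\delta/4}\varphi_K(z)v(z)/N.$$

Since $\int\sqrt{\varphi_Kv}\le1$ and $T^{-\delta/8}\le\beta^2$, we obtain $\mathbb E\int|u_N-u|\le6L\beta^2$. In the same way, $\mathbb E\int|v_N-v|\le3\beta^2$. Some choice of the $N$ points thus satisfies

$$\int\big(|u_N-u|+2L|v_N-v|\big)\le12L\beta^2.$$

Only the coordinates in $S\cup B$ matter. Round these toward zero into $\Gamma$, and set the others to zero. Because $\int|\varphi(x-\mu)-\varphi(x-\mu')|\,dx\le|\mu-\mu'|$, the last integral changes by at most $CL\sqrt s/T\le CL\beta^2$.

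Finally, $|u_N/v_N|\le2L$ implies

$$v\,\Big|\frac{u_N}{v_N}-\frac uv\Big|\le|u_N-u|+2L|v_N-v|.$$

Use the rounded points in (4.1), with $A=S$. Clipping is 1-Lipschitz, so the claim follows. ∎

### C.4 The stopping rule

Work on the event where (C.2)–(C.6) hold. We have $R_0=0$, and (C.4) gives $R_D\ge-CL^2$. Hence

$$R_{\hat\jmath}-R_{\hat\jmath+1}\le CL^2/D\le CL^2\beta^2.$$

Fix $i\in S$ and $b=\pm\beta$. Let $g^+\in\mathcal F_{\hat\jmath+1}$ be the extension of $\hat g$ supplied by Lemma C.1. Then

$$\|\hat g-\bar f\|^2\le\|g^+-\bar f\|^2+CL^3\beta^2\le\|\Pi(\hat g+b\varepsilon_i)-\bar f\|^2+CL^3\beta^2.$$

The first inequality uses (C.4) and the preceding display. The second uses Lemma C.1 and two facts: squared loss is $4L$-Lipschitz on $[-L,L]$, and clipping does not increase distance to $\bar f$.

Since $\bar f$ depends only on $X_S$,

$$\|\hat g-\bar f\|^2=\|\hat g-\Pi\hat g\|^2+\|\Pi\hat g-\bar f\|^2.$$

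Expand the square $\|\Pi(\hat g+b\varepsilon_i)-\bar f\|^2$, use $\|\Pi\varepsilon_i\|\le1$, and choose the sign of $b$ that makes the cross term nonpositive. This gives

$$\|\hat g-\Pi\hat g\|^2+2\beta\,\big|\langle\varepsilon_i,\Pi\hat g-\bar f\rangle\big|\le CL^3\beta^2.$$

This holds for every $i$ in the nonempty set $S$. For $i\notin S$, the inner product is zero, because $\varepsilon_i$ is independent of $X_S$ under $\bar P$. Therefore every $i\le d$ satisfies

$$|\langle\varepsilon_i,\hat g-\bar f\rangle|\le\|\hat g-\Pi\hat g\|+|\langle\varepsilon_i,\Pi\hat g-\bar f\rangle|\le CL^3\beta.$$

Combining this with (C.3) and (C.5) gives $\max_i|\hat\theta_i-\theta_i|\le CL^3T^{-\eta/4}$. The exceptional probability is $O(T^{-\eta/2})$. Both quantities are at most $T^{-\eta/5}$ for large $T$. ∎

## D Proofs of Theorem 5.7 and Corollary 5.8

We use the prior of Section 6.2.

**Decoding.** In case (a), a wrong codeword $c'$ is closer to $Z_t$ than the transmitted codeword $c$ with probability at most $e^{-|c-c'|^2/8}$. The average of this bound over the codebook is

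$$\Big(\frac{K+1}2\Big)^{-m/2}=O(T^{-3-\delta/2}).$$

A union bound over $M$ codewords and $T+2$ times shows that, with probability $1-O(T^{-\delta/4})$, we have $\hat J(Z_t)=J(U_{t-1})$ for all $0\le t\le T+1$. We may therefore make this replacement in (6.3) at TV cost $o(1)$. Case (b) needs no replacement.

**Comparison with $Q$.** The indices $J(U_{-1}),\dots,J(U_T)$ are distinct with probability $1-O(T^{-\delta/4})$. Condition on such a path of $U$ and average over the table. The triples $(V_t,Z_t,Y_t)$ are then independent and centered Gaussian. The vector $Z_t\sim N(0,KI)$ is independent of $(V_t,Y_t)$, and

$$\operatorname{Var}(V_t)=KI,\qquad\operatorname{Cov}(V_t,Y_t)=Kb,\qquad\operatorname{Var}(Y_t)=1+\frac{K^2|b|^2}{K-1}=K|b|^2+\sigma^2.$$

This is exactly their law under $Q$. The same argument applies in case (b), without $Z_t$. The TV claim follows.

**Membership in the class.** Lemma A.1, with uniform weights, applies to $V_t$ and $Z_t$. For the response, apply it to the scalar codewords $b^\top a_J/|b|$.

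In case (b), the weights for the response are uniform. In case (a), they are $w_J=P(\hat J(Z_t)=J\mid c)$. These are independent of the $a_J$, and

$$\sum_Jw_J^2\le\max_Jw_J\le M^{-1}+P\big(\hat J(Z_t)\ne J(U_{t-1})\mid c\big)=o_P(T^{-1}).$$

The triangle inequality now gives $\|\widetilde X_t\|_{\psi_2}\le C$ with prior probability $1-o(1)$, where $C$ depends only on $K$. Assumption 5.3 follows from Lemma A.1 in case (a), and from $U_t\sim N(0,K)$ in case (b).

For $p=1$, the innovations give the eigenvalue bound. For $p=2$, let $(v_1,v_2)$ be a unit vector. The $L^2$ norm of $v_1^\top X_t+v_2^\top X_{t-1}$ is at least $|v_1|$, because of the innovation at time $t$. It is also at least $|v_2|-C|v_1|$. Hence it is at least $1/(C+2)$.

Conditioning the prior on membership in $\mathcal M_p(s)$ completes the proof of Theorem 5.7. ∎

**Proof of Corollary 5.8.** A level-$\alpha$ test rejects with probability at most $\alpha$ under the prior. By Theorem 5.7, it rejects with probability at most $\alpha+o(1)$ under $Q$.

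For the FDR claim, let $E$ be the event that some discovery is made. Let $F$ be the fraction of discoveries that concern series $2,\dots,k+1$, with $F=0$ off $E$. All such discoveries are false under the prior, so $\mathbb E_QF\le\alpha+o(1)$.

When $s\ge k$, the Gaussian model $Q$ itself belongs to $\mathcal M_p(s)$, provided $\kappa_0(K)$ is large enough. Every other discovery is false under $Q$, so $\mathbb E_Q(\mathbf 1_E-F)\le\alpha$. Adding the two inequalities gives $Q(E)\le2\alpha+o(1)$. ∎
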